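\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Int}{\operatorname{int}}

\begin{document}

\title{The Size of Uniformly Strict Incentives in Repeated Games with Private Monitoring and Delayed Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An equilibrium is uniformly strict if every nontrivial deviation costs at least a given margin. In a perfect public equilibrium of a repeated game with private monitoring and cheap talk, this margin is bounded, however patient the players are. We ask how large it can be when players may hold back their signals for $T$ periods and then send long reports. The margin is required wherever the player has so far taken her prescribed actions. With full support monitoring, it is at most of order $\min\{T,\sqrt{T\log(e/[T(1-\delta)])}\}$ for $T\le 1/(1-\delta)$, and at most of order $(1-\delta)^{-1/2}$ for longer delays. If beliefs about the other players' signals are convexly independent, patient players attain these orders at every interior point of the limit set of pure public equilibrium payoffs. Under the same condition, a pure minmax folk theorem holds with any margin $o((1-\delta)^{-1/2})$, for two players and, given pairwise full rank, for more.

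\medskip
JEL Classifications: C72, C73, D82
\end{abstract}

\section{Introduction}

Many folk theorems with private monitoring leave players indifferent about what to do or what to report. McLean, Obara and Postlewaite \cite{mop} (henceforth MOP) show that cheap talk can remove this indifference. They prove a folk theorem in perfect public equilibria in which every nontrivial deviation costs at least $\eta$, measured in units of the current stage payoff. They also show that the margin $\eta$ of such an equilibrium cannot grow as the discount factor $\delta$ tends to one. A player whose future is worth an amount of order $1/(1-\delta)$ can be made to risk only a bounded part of it on each decision.

In this paper, we ask whether that ceiling belongs to uniform strictness or to public strategies. We allow private strategies and long messages, and we look for the largest possible margin. As in MOP, the margin applies at every public history. We require it at each information set where the player has not herself departed from her prescribed actions. Section \ref{disc} treats histories after such departures.

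We have three main results, all for monitoring with full support. The first bounds the margin of any equilibrium in which private signals that matter for future play become public within $T$ periods. The bound is a constant multiple of
\begin{equation}\label{Phi}
\Phi(T,\delta)=\min\left\{\tau,\sqrt{\tau\log\frac{e}{\tau(1-\delta)}}\right\},
\qquad \tau=\min\left\{T,\frac1{1-\delta}\right\}.
\end{equation}
Public strategies have $T=1$ and $\Phi=1$. The bound grows linearly in $T$ at first, then more slowly, and levels off at $(1-\delta)^{-1/2}$.

The second result shows that this order is attained for every $T$ when beliefs are convexly independent and players are patient. It is attained at every interior point of the limit set of pure public equilibrium payoffs, although that set is defined with no strictness at all. The third result is a folk theorem under the same condition, with a rank condition added if there are more than two players. If some extreme feasible payoff is individually rational, this folk theorem holds with margin $\eta(\delta)$ if and only if $\eta(\delta)\sqrt{1-\delta}\to0$. In average payoffs, the critical order of strict incentives is therefore $\sqrt{1-\delta}$, against $1-\delta$ for public strategies.

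The square root has a simple source. A margin of $\eta$ requires a score that moves by about $\eta$ in each period. If the score is public, it eventually takes the player to a history where she has nothing left to lose. Suppose instead that it has mean zero given everything she sees. Then she never learns that she is near such a history. Over $T$ periods the score fluctuates by about $\eta\sqrt T$, while a small change in the actions played is worth an amount of order $T$.

Delaying information in repeated games goes back to Abreu, Milgrom and Pearce \cite{amp}. Compte \cite{c} and Kandori and Matsushima \cite{km} apply it to communication, and Obara \cite{o} extends it to correlated signals. We borrow from this work the blocks of silent periods and the tests that multiply one factor per period. Scores that a player cannot predict come from Cr\'emer and McLean \cite{cm}, and related devices appear in \cite{o} and in Rahman \cite{r}. These repeated game papers use delay to save on punishments, and Sugaya \cite{s} obtains a folk theorem without communication. Our contribution concerns the size of the margin, rather than the payoffs attainable with weak incentives.

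The closest bounds are due to Sugaya and Wolitzky. Our bound for unlimited delay is an application of their variance argument in \cite{sw1}. The tail estimate that we use for finite delay is in the spirit of \cite{sw2}. The dependence on the delay and the matching construction appear to be new. Under an identification condition, they find in \cite{sw2} that withholding information does not change the power of $1-\delta$ at which inefficiency vanishes. For the margin of strictness, it does change the power.

\section{Preliminaries}

\subsection{The Repeated Game}

\textbf{Stage Game}

\medskip
The players are $N=\{1,\dots,n\}$, with $n\ge2$. Player $i$ has a finite action set $A_i$ with at least two elements and a finite signal set $S_i$. The stage game $G$ has payoffs $g:A\to\mathbb R^n$. After action profile $a$, a signal profile $s\in S$ is drawn from $p(\cdot|a)$, and player $i$ observes only $s_i$. We assume \emph{full support} throughout:
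\[
\underline p:=\min_{a,s}p(s|a)>0 .
\]
This is stronger than the full support of marginals assumed by MOP. Let $q_i(a,s_i)$ be the conditional distribution of $s_{-i}$ given $a$ and $s_i$.

Let $\Delta=\max_i[\max_a g_i(a)-\min_a g_i(a)]$, and assume $\Delta>0$. Pure minmax payoffs are normalized to zero. We write $V(G)$ for the convex hull of $g(A)$ and $V^*(G)=\{v\in V(G):v\ge0\}$. The set $A(G)$ consists of the profiles whose payoffs are extreme points of $V(G)$.

\medskip
\noindent\textbf{Communication}

\medskip
In each period $t=1,2,\dots$, the players choose actions, observe their signals, and simultaneously send public messages $m_i^t\in M_i$. The sets $M_i$ are finite, and we allow them to be chosen together with the equilibrium. A strategy may depend on all past messages and on all of the player's own actions and signals. The average payoff is $(1-\delta)E\sum_t\delta^{t-1}g_i(a^t)$.

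\subsection{Uniformly Strict Equilibrium and Delay}

We consider sequential equilibria $\sigma$ in pure strategies. Let $h$ be an information set of player $i$ in period $t$, and let $\mu$ be a move there, either an action or a message. Let $U_i(h,\mu)$ be the highest expected value of $\sum_{t'\ge t}\delta^{t'-t}g_i(a^{t'})$ that she can obtain against $\sigma_{-i}$ by choosing $\mu$ and continuing in any way. Put $U_i(h)=\max_\mu U_i(h,\mu)$.

A \emph{lapse} is an action that differs from the one prescribed by $\sigma_i$. A deviation is \emph{trivial} if it is a message that leaves all continuation strategies unchanged, whatever the others say.

\begin{definition}[$\eta$-USE]\label{use}
A pure sequential equilibrium is an $\eta$-uniformly strict equilibrium if
\begin{equation}\label{strict}
U_i(h,\mu)\le U_i(h)-\eta
\end{equation}
for every player $i$, every information set $h$ preceded by no lapse of hers, and every nontrivial deviation $\mu$ at $h$.
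\end{definition}

MOP measure the cost of a false message before the signal is drawn, and we measure it afterward. An $\eta$-USE in public strategies is thus uniformly strict in their sense with margin $\underline p\eta$. Our upper bound uses only deviations in actions on the equilibrium path, so it also covers their equilibria.

\begin{definition}[Delay]
A profile has delay at most $T\in\{1,2,\dots\}$ if, for every $t$, under the distribution it induces, the signals $(s^1,\dots,s^t)$ are independent of the play $(a^{t'},m^{t'})_{t'\ge t+T}$ conditional on $(m^1,\dots,m^{t+T-1})$. Every profile has delay at most $\infty$.
\end{definition}

Public strategies have delay at most $1$. More generally, suppose that once every $L$ periods the continuation strategies depend only on past messages, as in \cite{c,km,o}. Then the delay is at most $T$ for every $T\ge L$. We write $E_T^\eta(\delta)$ for the set of average payoffs of $\eta$-USE with delay at most $T$.

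\section{Characterization of the Largest Margin}

\subsection{An Upper Bound}

We first bound the margin, and then construct equilibria that reach the order of the bound.

Fix an $\eta$-USE and a player $i$. For this subsection, shift her payoffs so that $0\le g_i\le\Delta$. Let $\mathcal F_t$ be generated by the signal profiles up to period $t$, and $\mathcal P_t$ by the messages up to period $t$. Strategies are pure, so $\mathcal P_t\subseteq\mathcal F_t$ and $a^t$ is $\mathcal F_{t-1}$-measurable. For each action $a_i$, fix some $d(a_i)\ne a_i$, and define
\[
\ell_t=1-\frac{p(s^t|d(a_i^t),a_{-i}^t)}{p(s^t|a^t)},
\qquad
R_t=\sum_{t'>t}\delta^{t'-t-1}g_i(a^{t'}).
\]
Then $E[\ell_t|\mathcal F_{t-1}]=0$ and $|\ell_t|\le1/\underline p$.

\begin{lemma}\label{cov}
For $0\le t_0<t$, $\;E[\ell_tR_{t_0}|\mathcal P_{t_0}]\ge\delta^{t-t_0-1}(\eta-\Delta)$.
\end{lemma}

\begin{proof}
Take an information set $h$ on the path at which $i$ chooses her period $t$ action. Let her play $d(a_i^t)$ and then behave as if she had played $a_i^t$. Later play is the same function of the signals as before, and the law of the signals is multiplied by the density $1-\ell_t$. Her loss is at most $\Delta+\delta E[\ell_tR_t|h]$, and it is at least $\eta$. The difference $R_{t_0}-\delta^{t-t_0}R_t$ is $\mathcal F_{t-1}$-measurable, so its product with $\ell_t$ has conditional mean zero. Since $h$ includes the messages up to $t_0$, averaging over $h$ gives the claim.
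\end{proof}

\begin{theorem}\label{upper}
(a) If $E_T^\eta(\delta)\ne\emptyset$, then $\eta\le11(\Delta/\underline p)\,\Phi(T,\delta)$.

(b) For each extreme point $v^*$ of $V(G)$ there is a constant $C$ such that $(\eta-\Delta)^2(1-\delta)\le C\|v-v^*\|$ whenever $\eta>\Delta$ and $v\in E_\infty^\eta(\delta)$.
\end{theorem}

\begin{proof}
Since $\Phi\ge1$, we may assume $\eta>\Delta$. The $\ell_t$ are orthogonal and have mean zero. Bessel's inequality and Lemma \ref{cov} give $\operatorname{Var}(R_0)\ge\underline p^2(\eta-\Delta)^2/(1-\delta^2)$. Let $\tilde v$ be the realized average payoff vector, so that $\tilde v_i=(1-\delta)R_0$. Then
\begin{equation}\label{var}
(\eta-\Delta)^2(1-\delta)\le2\operatorname{Var}(\tilde v_i)/\underline p^2 .
\end{equation}
As $\operatorname{Var}(\tilde v_i)\le\Delta^2/4$, this proves (a) for $T>1/(1-\delta)$.

For (b), note that $v^*$ is a vertex of a polytope. Hence some $\lambda\in\mathbb R^n$ satisfies $\|g(a)-v^*\|\le\lambda\cdot(v^*-g(a))$ for all $a$. It follows that
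\[
\operatorname{Var}(\tilde v_i)\le\Delta E\|\tilde v-v^*\|\le\Delta\|\lambda\|\,\|v-v^*\|,
\]
and (\ref{var}) applies.

It remains to prove (a) for $T\le1/(1-\delta)$. Let $\bar R_t=E[R_t|\mathcal P_t]$. Let $\underline R$ be the infimum of $\bar R_t$ over all dates and all public histories of positive probability. Choose such a history, of length $t_0$, at which $\bar R_{t_0}\le\underline R+\Delta$. All expectations below are conditional on it. Put $t_1=t_0+2T-1$ and
\[
Y=\sum_{t=t_0+1}^{t_1}\delta^{t-t_0-1}g_i(a^t)+\delta^{2T-1}(\bar R_{t_1}-\underline R),
\qquad
Z=\sum_{t=t_0+1}^{t_0+T}\ell_t .
\]
We have $0\le Y\le\Delta/(1-\delta)$. Since $(1-\delta)\underline R\le\Delta$,
\[
EY=\bar R_{t_0}-\delta^{2T-1}\underline R\le\Delta+(1-\delta^{2T-1})\underline R\le2T\Delta .
\]
The delay is at most $T$, so $Z$ and $R_{t_1}$ are independent given $\mathcal P_{t_1}$. Together with $EZ=0$, this gives $E[ZY]=E[ZR_{t_0}]$. Also $\delta^j\ge1-j/T$, so Lemma \ref{cov} yields
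\[
(\eta-\Delta)T/2\le E[ZY].
\]

We bound the right side in two ways. First, $Z\le T/\underline p$ gives $\eta-\Delta\le4(\Delta/\underline p)T$. Second, Azuma's inequality gives $\Pr(Z\ge z)\le\exp(-\underline p^2z^2/(2T))$ for $z\ge0$. Take
\[
z_0=\underline p^{-1}\sqrt{2T\log\tfrac1{T(1-\delta)}} .
\]
Integrating the tail, $E(Z-z_0)^+\le T(1-\delta)\,\underline p^{-1}\sqrt{\pi T/2}$. Therefore
\[
E[ZY]\le z_0EY+\frac{\Delta}{1-\delta}E(Z-z_0)^+
\le5\,\frac{\Delta}{\underline p}\,T\sqrt{T\log\tfrac e{T(1-\delta)}} .
\]
The two bounds together give $\eta-\Delta\le10(\Delta/\underline p)\Phi(T,\delta)$, which proves (a).
\end{proof}

\subsection{Attaining the Bound}

\subsubsection{Scores and Block Games}

Our condition on monitoring is that of Cr\'emer and McLean \cite{cm}, with a player's action and signal together serving as her type.

\begin{definition}[Convex independence]
For each $i$ and $a_{-i}$, none of the beliefs $q_i((a_i,a_{-i}),s_i)$, indexed by $(a_i,s_i)\in A_i\times S_i$, lies in the convex hull of the others.
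\end{definition}

The condition is open. It is generic when $|S_{-i}|\ge|A_i||S_i|$ for all $i$, because the beliefs are then generically linearly independent. It can also hold with two players. Let $S_1=S_2=\{1,\dots,J\}$ with $J\ge3$, choose distinct numbers $\vartheta(a)\in[0,2\pi/J)$, and put
\[
p(s|a)=J^{-2}\left[1+\tfrac12\cos\left(2\pi(s_1-s_2)/J+\vartheta(a)\right)\right].
\]
Each player's beliefs are then distinct points of an ellipse.

We assume convex independence for the rest of this section.

\begin{lemma}\label{score}
For each $i$ and $a$ there is a function $\xi_i^a:S\to\mathbb R$ such that, for all $\hat s_i$, $a_i'$ and $s_i$, the expectation of $\xi_i^a(\hat s_i,\cdot)$ under $q_i((a_i',a_{-i}),s_i)$ is $0$ if $(a_i',s_i)=(a_i,\hat s_i)$, and is at most $-1$ otherwise.
\end{lemma}

\begin{proof}
For each $\hat s_i$, strictly separate $q_i(a,\hat s_i)$ from the convex hull of the other beliefs. Add a constant to the separating function and rescale it.
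\end{proof}

We call $\xi_i^a$ the \emph{score} and fix $B\ge1$ with $|\xi_i^a|\le B$ for all $i$ and $a$.

Given $a\in A$ and $X:S^L\to\mathbb R^n$, the \emph{block game} $\Gamma(a,X)$ consists of $L$ periods without communication, followed by simultaneous reports $\hat s_i\in S_i^L$. Player $i$ receives
\[
\sum_{t=1}^L\delta^{t-1}g_i(a^t)+X_i(\hat s).
\]
She is \emph{honest} if she always plays $a_i$ and reports her signals truthfully.

Suppose that the opponents of $i$ are honest. Their actions are then fixed. We may therefore draw in advance, independently for each $t$ and each $a_i'$, the signal profile that $(a_i',a_{-i})$ would produce in period $t$. A strategy of $i$ turns these draws into a \emph{record} $\omega=(a_i^t,s_i^t,\hat s_i^t)_{t\le L}$. An entry of the record is \emph{honest} if $a_i^t=a_i$ and $\hat s_i^t=s_i^t$. We use two facts.

\begin{itemize}
\item[(R1)] Given the record, the signals $s_{-i}^t$ are independent across periods, with laws $q_i((a_i^t,a_{-i}),s_i^t)$. This holds because her choices depend only on her own signals.
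\item[(R2)] Let $\omega^*$ be the record that honesty produces from the same draws. Every entry of $\omega$ is either dishonest or equal to the corresponding entry of $\omega^*$.
\end{itemize}

We next build a bonus from the scores. It has a fixed sign and a small mean, it is capped, and it gives strict incentives after every sequence of signals. Let $0<\kappa\le1/(8B^2)$ and $\varsigma_i\in\{-1,1\}$. Define
\[
H=4e^{\kappa^2B^2L},\qquad \psi(z)=\frac z{1+z/H},\qquad
b_i(\hat s)=\varsigma_i\,\psi\Big(\prod_{t=1}^L\big(1+\varsigma_i\kappa\,\xi_i^a(\hat s^t)\big)\Big).
\]

\begin{lemma}\label{bonus}
We have $0\le\varsigma_ib_i\le H$, and $|Eb_i|\le1$ when all players are honest. Suppose that the opponents of $i$ are honest and that her record has a dishonest entry in period $t$ and $k$ other dishonest entries. Replacing entry $t$ by any honest entry raises the conditional expectation of $b_i$ by at least $(\kappa/4)e^{-2B\kappa k}$.
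\end{lemma}

\begin{proof}
The factors are positive, and under honesty they are independent with mean one. The first sentence follows from $0\le\psi(z)\le\min\{z,H\}$.

Put $\phi(y)=y/(1+y/H)^2$. For $y>0$ and $|z|\le1/2$,
\[
\psi(y(1+z))-\psi(y)=\phi(y)\,\frac z{1+zy/(H+y)},
\]
and the last fraction differs from $z$ by at most $2z^2$. Let $Y$ be the product of the factors of all periods other than $t$. Then
\[
b_i=\varsigma_i\psi(Y)+\kappa\phi(Y)\left[\xi_i^a(\hat s^t)+\nu\right],
\qquad|\nu|\le2\kappa B^2\le\tfrac14 .
\]
By (R1), $Y$ is independent of the period $t$ score, and its law does not depend on entry $t$. Given $Y$, the bracket has mean at least $-1/4$ for an honest entry and at most $-3/4$ for a dishonest one. The replacement thus gains at least $(\kappa/2)E\phi(Y)$.

Write $Y=Y_0Y_1$, where $Y_0$ collects the honest entries. Then $EY_0=1$ and $EY_0^2\le(1+\kappa^2B^2)^L\le H/4$. Since $\phi(y)\ge y-2y^2/H$, we get $E\phi(Y_0)\ge1/2$. Finally, $|\log Y_1|\le2B\kappa k$, and $\phi(cy)\ge\min\{c,1/c\}\phi(y)$ for all $c>0$. Hence $E\phi(Y)\ge e^{-2B\kappa k}/2$.
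\end{proof}

\begin{lemma}\label{amplify}
Suppose that honesty is a Nash equilibrium of $\Gamma(a,X)$, and let $K>0$. In $\Gamma(a,X+Kb)$, take an information set at which player $i$ has played only $a_i$. Against honest opponents, honesty is optimal there, and any other move loses at least $K\kappa/4$, however she continues.
\end{lemma}

\begin{proof}
The information set has positive probability under honesty. Hence no continuation improves on honesty in the part of the payoff that comes from $\Gamma(a,X)$. After a dishonest move, her record has a dishonest entry for sure. By (R2), we can turn it into $\omega^*$ by replacing its dishonest entries one at a time. By Lemma \ref{bonus}, every replacement raises the expected bonus, and the last raises it by at least $\kappa/4$.
\end{proof}

\subsubsection{Decomposability of a Ball}

We now finance the transfers with continuation payoffs, following the methods of \cite{aps,fl,flm}. The block length and the cap may grow with $\delta$, so we need estimates that are uniform in both.

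A \emph{scheme of length $L_0$} is a pair $(a,x)$, with $x:S^{L_0}\to\mathbb R^n$, such that honesty is a Nash equilibrium of $\Gamma(a,L_0x)$ for every $\delta$. Its \emph{value} is $u=g(a)+Ex$, computed under honesty. A scheme need only provide weak incentives. Let $\Lambda$ be the unit sphere in $\mathbb R^n$.

\begin{lemma}\label{ball}
Let $v\in\mathbb R^n$ and $r>0$. Suppose that for every $\lambda\in\Lambda$ some scheme satisfies $\lambda\cdot x\le0$ and $\lambda\cdot u>\lambda\cdot v+4r$. Then there are $c>0$, $T_0$ and $\underline\delta<1$ such that
\[
\{w:\|w-v\|\le r\}\subseteq E_T^{c\Phi(T,\delta)}(\delta)
\quad\text{for all }T\ge T_0\text{ and }\delta>\underline\delta .
\]
If all the schemes have length one, we can take $T_0=1$.
\end{lemma}

\begin{proof}
\emph{Step 1: Long blocks with weak incentives.} Replace $x$ by $x-(r/2)\lambda$. Then $\lambda\cdot x<0$ and $\lambda\cdot u>\lambda\cdot v+7r/2$, and both inequalities persist for nearby directions. By compactness, finitely many schemes serve all of $\Lambda$. Let $T_0$ be the least common multiple of their lengths.

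Let $L$ be a multiple of $T_0$, and put $d_L=\sum_{t=0}^{L-1}\delta^t$. Given one of the schemes, cut the block into segments of length $L_0$, with reports $\hat s^{(0)},\hat s^{(1)},\dots$, and set
\[
X=\sum_j\delta^{jL_0}L_0\,x(\hat s^{(j)}).
\]
Honesty is a Nash equilibrium of $\Gamma(a,X)$. Indeed, conditional on the draws of all other segments, a deviator's behavior in one segment is a strategy of $\Gamma(a,L_0x)$. Moreover, $X/d_L$ is $L_0/d_{L_0}$ times a weighted average of values of $x$. So for $\delta$ close to one, uniformly in $L$ and $\lambda$, the function $X/d_L$ is bounded and
\[
\lambda\cdot X\le0,\qquad\lambda\cdot\left(g(a)+EX/d_L\right)\ge\lambda\cdot v+3r .
\]

\emph{Step 2: Continuation payoffs.} Write a point of the ball as $w=v+\rho\lambda$, with $0\le\rho\le r$ and $\lambda\in\Lambda$. Take $a$ and $X$ from Step 1 for this $\lambda$. Let $\varsigma_i=-1$ if $\lambda_i>0$, and $\varsigma_i=1$ otherwise. With $\epsilon=r/\sqrt n$, define
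\[
y=X/d_L+\epsilon b,\qquad\hat u=g(a)+Ey .
\]
By Lemma \ref{bonus}, $\lambda\cdot y\le0$ and $\lambda\cdot\hat u\ge\lambda\cdot v+2r$. Let $\theta=(1-\delta^L)/\delta^L$, and define the next state by
\[
w'(\hat s)=w+\theta z(\hat s),\qquad z(\hat s)=w-\hat u+y(\hat s).
\]
Then $\lambda\cdot z\le-r$. Also $\|z\|\le CH$ for a constant $C\ge r$ that does not depend on $w$, $L$, $\kappa$ or $\delta$. Suppose that
\begin{equation}\label{cap}
\theta H^2\le(r/C)^2 .
\end{equation}
Then $\theta\le1$ and $\|w'-v\|^2\le\rho^2-2\theta\rho r+\theta r^2$. The right side is convex in $\rho$ and is at most $r^2$ at $\rho=0$ and at $\rho=r$. Hence $w'$ is in the ball after every report.

\emph{Step 3: Parameters.} Let $\gamma=(r/C)^4/64^2$, and take $\delta$ so large that $\gamma/(1-\delta)\ge T_0$. Let $L$ be the largest multiple of $T_0$ not exceeding $\min\{T,\gamma/(1-\delta)\}$. Define
\[
\kappa_L=\frac{\Phi(L,\delta)}{8B^2L}\le\frac1{8B^2}.
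\]
For any $\kappa\le\kappa_L$ we have $2\kappa^2B^2L\le\frac12\log\frac e{L(1-\delta)}$. Since $\theta\le2L(1-\delta)$,
\[
\theta H^2\le32\sqrt{eL(1-\delta)}\le64\sqrt\gamma ,
\]
which is (\ref{cap}). We take $\kappa=\kappa_L$. With $\tau$ as in (\ref{Phi}), we have $\gamma\tau/2\le L\le\tau$. The ratio $\Phi(L,\delta)/L$ is nonincreasing in $L$, so $\Phi(L,\delta)\ge(\gamma/2)\Phi(T,\delta)$. Since $d_L\ge L/2$,
\begin{equation}\label{margin}
\frac{\epsilon d_L\kappa}4\ge\frac{\epsilon\gamma}{128B^2}\,\Phi(T,\delta)=:c\,\Phi(T,\delta).
\end{equation}

\emph{Step 4: The equilibrium.} Let $M_i=S_i^L$, and start from any state in the ball. In a block that starts at $w$, the players are honest in the game of Step 2, and their reports move the state to $w'$. Before the last period of the block, each player sends a fixed message, and these messages are ignored. After an action other than $a_i$ in the current block, player $i$ follows a pure optimal continuation in $\Gamma(a,d_Ly)$. This profile has delay at most $L\le T$.

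To obtain beliefs, let every player choose a uniformly random move with a small common probability at each information set. The ignored messages then carry no information. By full support, all signals and reports have positive probability when the opponents are honest. In the limit, each player believes that her opponents have been honest in the current block.

If the next block is worth $w'$ in average terms, player $i$'s total payoff is
\[
\sum_{t=1}^L\delta^{t-1}g_i(a^t)+\frac{\delta^L}{1-\delta}w_i'(\hat s).
\]
Up to a constant, this is her payoff in $\Gamma(a,d_Ly)=\Gamma(a,X+\epsilon d_Lb)$. Honesty makes its expectation $w_i/(1-\delta)$, and by Lemma \ref{amplify} no strategy gives more. The states are bounded, so iteration over blocks shows that $w_i$ is both her average payoff and the most she can obtain from the start of the block.

Her problem within a block is therefore exactly the block game, and her strategy is sequentially rational. Deviations in ignored messages are trivial. Lemma \ref{amplify} and (\ref{margin}) give (\ref{strict}) for all other deviations, since measuring a loss in the units of a later period only enlarges it.
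\end{proof}

Let $k^0(\lambda)$ be the supremum of $\lambda\cdot u$ over schemes of length one with $\lambda\cdot x\le0$, and let
\[
Q^0=\bigcap_{\lambda\in\Lambda}\{v:\lambda\cdot v\le k^0(\lambda)\}.
\]
This is MOP's set $Q^\eta$ for $\eta=0$ and $M_i=S_i$, since their message strategies can be absorbed into $x$. When it has an interior point, it is the limit set of pure perfect public equilibrium payoffs \cite[Theorems 3 and 14]{mop}.

\begin{theorem}\label{attain}
Assume convex independence, and let $W\subset\Int Q^0$ be compact. There are $c>0$ and $\underline\delta<1$ such that $W\subseteq E_T^{c\Phi(T,\delta)}(\delta)$ for every $T\in\{1,2,\dots,\infty\}$ and every $\delta>\underline\delta$.
\end{theorem}

\begin{proof}
For $v\in W$, choose $r$ so that the closed ball of radius $5r$ around $v$ lies in $Q^0$. Then $k^0(\lambda)\ge\lambda\cdot v+5r$ for every $\lambda$, and Lemma \ref{ball} applies with $T_0=1$. Finitely many of the resulting balls cover $W$.
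\end{proof}

Thus, under convex independence and $\Int Q^0\ne\emptyset$, the largest margin for patient players is $\Phi(T,\delta)$ up to constant factors that do not depend on $T$ or $\delta$. By comparison, MOP's set $Q^\eta$ is empty for every $\eta>\Delta$, by their Lemma 4.

\section{Folk Theorem with Large Margins}

We now show that large margins are compatible with a folk theorem. For three or more players we use a standard rank condition, as in \cite{km}.

\begin{definition}[Pairwise full rank]
For each $a\in A(G)$ and each pair $i\ne j$, consider the $|A_i|+|A_j|-1$ profiles consisting of $a$ and the unilateral deviations from it by $i$ or $j$. The distributions of $s_{-ij}$ under these profiles are linearly independent.
\end{definition}

This condition and convex independence both hold generically if, for example, $n\ge3$ and each player has at most $J$ actions and exactly $2J-1$ signals. Let $\hat g_i(a)=\max_{a_i'}g_i(a_i',a_{-i})$.

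\begin{theorem}\label{folk}
Assume convex independence. Let $W$ be compact, and suppose that one of the following holds:
\begin{itemize}
\item[(a)] $n=2$ and $W\subset\Int V^*(G)$;
\item[(b)] $n\ge3$, pairwise full rank holds, and $W\subset\Int V^*(G)$;
\item[(c)] $W\subset\Int\{v\in V(G):v\ge\hat g(a^0)\}$ for some $a^0\in A$.
\end{itemize}
Then there are $c>0$, $T_0$ and $\underline\delta<1$ such that $W\subseteq E_T^{c\Phi(T,\delta)}(\delta)$ for all $T\ge T_0$ and $\delta>\underline\delta$. In case (b), we can take $T_0=1$.
\end{theorem}

Case (c) includes the payoffs that dominate a pure Nash equilibrium of $G$.

Our hypotheses and those of MOP are not nested, because convex independence asks more of the monitoring than their detectability does. On the other hand, they require each player's action to be an $\eta$-strict static best response at her minmax profile and at her best profile. They show that this is necessary for a folk theorem in public strategies. With delay it is not needed. Case (a) also needs no identifiability condition. With two players, MOP's $\eta^*$-detectability forces the punisher to play a static best response, since she can reproduce the distribution of her own messages after any action.

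The proof consists of finding schemes for Lemma \ref{ball}. The first two lemmas use uncapped product tests in the manner of \cite{amp,c,o}. Their lengths do not depend on $\delta$. In both, we put $\alpha=1/(2B)$, so that the factors $1\pm\alpha\xi_i^a$ are positive.

\begin{lemma}\label{positive}
Assume convex independence, and let $\lambda_j>0$ for some $j$. For every $a$ there are schemes with $\lambda\cdot x\le0$ and value arbitrarily close to $g(a)$.
\end{lemma}

\begin{proof}
Let $x=X/L_0$, where
\[
X_i=\Delta\sum_t\xi_i^a(\hat s^t)\quad(i\ne j),\qquad
X_j=-\sum_{i\ne j}\frac{\lambda_i}{\lambda_j}X_i-K\prod_t\big(1-\alpha\xi_j^a(\hat s^t)\big).
\]
Then $\lambda\cdot X\le0$ for $K>0$. A dishonest entry gains a player $i\ne j$ at most $\Delta$ in stage payoff and costs her at least $\Delta$ in expected transfer.

Now compare a record of $j$ that has $k$ dishonest entries with $\omega^*$. Her stage payoffs and the first term of $X_j$ together gain at most $Ck$, where $C=\Delta+2B\Delta\sum_{i\ne j}|\lambda_i|/\lambda_j$. By (R1), her expected penalty rises from $K$ to at least $K(1+\alpha)^k\ge K+K\alpha k$. So honesty is an equilibrium if $K=C/\alpha$. The value differs from $g(a)$ only in coordinate $j$, by $K/L_0$, which vanishes as $L_0$ grows.
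\end{proof}

\begin{lemma}\label{negative}
Assume convex independence. For every $a$ there are schemes with $x\ge0$ and value arbitrarily close to $\hat g(a)$.
\end{lemma}

\begin{proof}
Put $\Delta_i=\hat g_i(a)-g_i(a)$ and $x=X/L_0$, where
\[
X_i=K_i\prod_t\big(1+\alpha\xi_i^a(\hat s^t)\big),\qquad
K_i=\frac{\Delta_iL_0}{1-(1-\alpha)^{L_0}} .
\]
A record with $k$ dishonest entries gains at most $k\Delta_i$ in stage payoffs. By (R1), it loses at least $K_i[1-(1-\alpha)^k]$ in expected transfer. This expression is concave in $k$ and equals $k\Delta_i$ at $k=0$ and $k=L_0$. It is therefore at least $k\Delta_i$ in between, and honesty is an equilibrium. The value has coordinates $g_i(a)+K_i/L_0$, which tend to $\hat g_i(a)$.
\end{proof}

\begin{lemma}\label{rank}
Under convex independence and pairwise full rank, $V^*(G)\subseteq Q^0$.
\end{lemma}

\begin{proof}
Suppose first that $\lambda$ has a single nonzero coordinate $i$. If $\lambda_i=1$, let $a$ maximize $g_i$. If $\lambda_i=-1$, let $a$ minmax $i$, with $a_i$ a best response. Set $x_i=0$ and $x_j=\Delta\xi_j^a$ for $j\ne i$. This is a scheme with $\lambda\cdot x=0$, and $\lambda\cdot u\ge\lambda\cdot v$ for all $v\in V^*(G)$.

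Otherwise, let $a\in A(G)$ maximize $\lambda\cdot g$. For each $i$, choose $j\ne i$ with $\lambda_j\ne0$. By pairwise full rank, some function $y_i$ of $s_{-ij}$ has mean $g_i(a)-g_i(a_i',a_{-i})$ under every $(a_i',a_{-i})$ and mean zero under every $(a_j',a_{-j})$. Pay $y_i$ to $i$ and $-\lambda_iy_i/\lambda_j$ to $j$, and add these transfers over $i$. No player's report affects her own transfer, and each player is indifferent among her actions. This is a scheme with $\lambda\cdot x=0$ and value $g(a)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{folk}]
Case (b) follows from Lemma \ref{rank} and Theorem \ref{attain}.

In case (c), take $v\in W$ and $r>0$ such that $v+5r\lambda$ is feasible and at least $\hat g(a^0)$ for all $\lambda\in\Lambda$. If $\lambda$ has a positive coordinate, apply Lemma \ref{positive} to a maximizer of $\lambda\cdot g$. If $\lambda\le0$, apply Lemma \ref{negative} to $a^0$, and note that $\lambda\cdot\hat g(a^0)\ge\lambda\cdot v+5r$. Either way we obtain a scheme with $\lambda\cdot x\le0$ and $\lambda\cdot u>\lambda\cdot v+4r$. Lemma \ref{ball} and a finite cover of $W$ finish this case.

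Case (a) is the special case of (c) in which each player's action in $a^0$ minmaxes the other, so that $\hat g(a^0)=0$.
\end{proof}

\begin{corollary}\label{iff}
Assume convex independence, and either $n=2$ or pairwise full rank. Suppose that $V^*(G)$ has nonempty interior and contains an extreme point of $V(G)$. For a function $\eta(\delta)>0$, the following are equivalent:
\begin{itemize}
\item[(i)] each $v\in\Int V^*(G)$ belongs to $E_\infty^{\eta(\delta)}(\delta)$ for all $\delta$ close enough to one;
\item[(ii)] $\eta(\delta)\sqrt{1-\delta}\to0$ as $\delta\to1$.
\end{itemize}
\end{corollary}

\begin{proof}
Theorem \ref{folk} shows that (ii) implies (i). Under (i), Theorem \ref{upper}(b) gives $\limsup\eta(\delta)^2(1-\delta)\le C\|v-v^*\|$ for every $v\in\Int V^*(G)$. Let $v$ tend to the extreme point $v^*$.
\end{proof}

\section{Discussion}\label{disc}

\textbf{Strictness after a Player's Own Lapses}

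\medskip
Definition \ref{use} asks for no margin once a player has lapsed. Some restriction of this kind is unavoidable, since a player cannot lose a large amount indefinitely often. The tradeoff can be stated exactly, up to constants.

Say that an $\eta$-USE \emph{tolerates $k$ lapses} if (\ref{strict}) also holds for deviations in actions at all information sets preceded by at most $k$ of the player's lapses. For $k\in\{0,1,\dots,\infty\}$, let
\[
\Psi(k,\delta)=\min\left\{\frac1{\sqrt{1-\delta}},\ \frac1{1-\delta^{k+1}}\right\}.
\]

\begin{theorem}\label{lapses}
If an $\eta$-USE tolerates $k$ lapses, then $\eta\le11(\Delta/\underline p)\Psi(k,\delta)$. Conversely, assume convex independence and let $W\subset\Int Q^0$ be compact. There are $c>0$ and $\underline\delta<1$ such that, for every $k$ and every $\delta>\underline\delta$, each point of $W$ is the payoff of a $c\Psi(k,\delta)$-USE that tolerates $k$ lapses.
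\end{theorem}

The proof is in the Appendix. In particular, a margin of the largest order survives a number of lapses of order $(1-\delta)^{-1/2}$.

\medskip
\noindent\textbf{Players Who Know Too Much}

\medskip
Convex independence cannot be replaced by genericity alone. Let $P(a_i,s_i)$ be the vector in $\mathbb R^{A_{-i}\times S_{-i}}$ with entries $p(s_i,s_{-i}|a_i,a_{-i})$.

\begin{theorem}\label{rich}
Suppose that some player $i$ has the following property. For each $a_i$, the vectors $P(a_i,s_i)$, $s_i\in S_i$, span $\mathbb R^{A_{-i}\times S_{-i}}$, and one of them is a combination of the others with strictly positive coefficients. Then there is $\bar\eta$ such that $E_\infty^\eta(\delta)=\emptyset$ for all $\eta>\bar\eta$ and all $\delta$.
\end{theorem}

The proof is in the Appendix. The hypothesis is open, and it can be met whenever $|S_i|>|A_{-i}||S_{-i}|$. To see this, take positive spanning vectors, add their sum to the list, and rescale the coordinates belonging to each $a_{-i}$ to obtain probabilities. We do not have a necessary and sufficient condition for unbounded margins.

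\medskip
\noindent\textbf{Length of Messages}

\medskip
Our reports list all the signals of a block. For a fixed $\eta$ and a fixed set $W$, Theorems \ref{attain} and \ref{folk} need only a fixed delay, because $\Phi(T,\delta)=T$ for $\delta$ close to one. The message sets then do not depend on $\delta$. For margins that grow with $\delta$, our message sets grow as well. The upper bounds hold for all message sets, but we have not determined the largest margin under the restriction $M_i=S_i$.

\section*{Appendix}

\begin{proof}[Proof of Theorem \ref{lapses}]
Let player $i$ lapse in each of the first $k+1$ periods and otherwise follow $\sigma_i$. Applying (\ref{strict}) in each of these periods shows that she loses at least $\eta\sum_{j=0}^k\delta^j$. Her loss is at most $\Delta/(1-\delta)$, so $\eta(1-\delta^{k+1})\le\Delta$. Together with Theorem \ref{upper}(a), this proves the bound.

For the converse, use the construction of Lemma \ref{ball} with schemes of length one and $T=\infty$. Put $k'=\min\{k,L\}$ and $\kappa=\min\{\kappa_L,1/(k'+1)\}$, which Step 3 permits.

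Consider an action choice in period $t$ of a block, after $j$ actions other than $a_i$ in that block. Let $\pi$ be any pure continuation that starts with an action other than $a_i$. Define a randomized continuation $\pi'$ as follows. She plays $a_i$ from period $t$ on, and she truthfully reports every period in which she played $a_i$. For the $j$ remaining periods, she sends the reports that $\pi$ would have sent. She can do this by privately simulating the signals that her other actions would have produced.

Compare the two continuations on the same draws. Apart from the bonus, her payoff is a discounted sum of the terms $g_i(a^{t'})+x_i(\hat s^{t'})$.
\begin{itemize}
\item For the $j$ periods just described, the expected term is the same under $\pi$ and $\pi'$.
\item For the other periods before $t$, it is at least as high under $\pi'$. Truth is optimal after every signal in a scheme of length one, since every signal has positive probability.
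\item For periods from $t$ on, it is at least as high under $\pi'$, by the definition of a scheme.
\end{itemize}
The record of $\pi'$ is obtained from that of $\pi$ by replacing dishonest entries with honest ones. Replace entry $t$ last, when only $j$ other dishonest entries remain. By Lemma \ref{bonus}, $\pi'$ beats $\pi$ by at least $\epsilon d_L(\kappa/4)e^{-2B\kappa j}$.

Thus $a_i$ is the unique optimal action throughout the block, and $j$ counts her lapses in the block. After at most $k$ lapses we have $j\le k'$, so the margin is at least $\epsilon L\kappa e^{-2B}/8$. By Lemma \ref{amplify}, the same margin holds for reports when she has not lapsed.

It remains to bound $L\kappa$. By Step 3, $L\kappa_L\ge\gamma(1-\delta)^{-1/2}/(16B^2)$. Also $L\ge\gamma/[2(1-\delta)]$, so
\[
\frac L{k'+1}\ge\frac\gamma4\max\left\{\frac1{(k+1)(1-\delta)},1\right\}\ge\frac{\gamma}{8(1-\delta^{k+1})}.
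\]
The last step uses $1-\delta^{k+1}\ge\frac12\min\{1,(k+1)(1-\delta)\}$. Hence the margin is at least a constant times $\Psi(k,\delta)$. A finite cover of $W$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rich}]
Take an $\eta$-USE, and shift payoffs so that $0\le g_i\le\Delta$. Let $\underline U$ be the infimum of $U_i(h)$ over the information sets on the path at which $i$ chooses an action. Choose such an $h$ with $U_i(h)\le\underline U+\Delta$. Then $U_i(h)-\delta\underline U\le2\Delta$.

Let $a_i$ be the prescribed action at $h$, let $s_i^0$ index the distinguished vector, and fix $a_i'\ne a_i$. Put $P'=\sum_{s_i}P(a_i',s_i)$. By hypothesis, there are $\varepsilon>0$ and $c(s_i)\ge0$, depending only on $p$, $a_i$ and $a_i'$, such that
\begin{equation}\label{cone}
P(a_i,s_i^0)=\varepsilon P'+\sum_{s_i}c(s_i)P(a_i,s_i).
\end{equation}

Consider the plan of continuing as if she had played $a_i$ and observed $s_i^0$. Let $D$ be its expected total payoff from the next period on, given the opponents' private histories and current signals. This quantity does not depend on her actual action or signal. Hence there is a linear functional $f$ such that, after any action $\tilde a_i$ at $h$,
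\[
E\big[\delta(D-\underline U)\mathbf 1_{\{s_i\}}\,\big|\,h,\tilde a_i\big]=f(P(\tilde a_i,s_i))\quad\text{for every }s_i .
\]

After $a_i$ and $s_i^0$, the plan is her equilibrium strategy, so $f(P(a_i,s_i^0))\ge0$. After $a_i$ and any $s_i$, the plan does no better than her equilibrium strategy. The corresponding terms for the equilibrium strategy are nonnegative and sum over $s_i$ to at most $U_i(h)-\delta\underline U$. Therefore $f(P(a_i,s_i))\le2\Delta$.

By (\ref{cone}), $f(P')\ge-2\Delta\sum_{s_i}c(s_i)/\varepsilon$. Playing $a_i'$ and then following the plan yields at least $\delta\underline U+f(P')$. It follows that
\[
\eta\le2\Delta\Big(1+\sum_{s_i}c(s_i)/\varepsilon\Big).
\]
Let $\bar\eta$ be the maximum of this bound over the finitely many choices of $a_i$.
\end{proof}

\end{document}
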